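\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\uG}{\boldsymbol{u}_{\mathrm{G}}}
\newcommand{\vG}{\boldsymbol{v}_{\mathrm{G}}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\cL}{\mathfrak{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}
\sloppy

\title{Universal Spatial Coupling of Convex Gradient Systems: Classification and Exact Minimum Boundary Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
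\maketitle

\begin{abstract}
This paper determines which finite coupling matrices produce threshold saturation for all convex gradient systems at once. These are vector recursions whose two updates are gradients of convex functions. Monotonicity is not assumed, and the boundary is held at the fixed-point of least potential, which is assumed unique. A coupling drives every such system to that fixed-point if and only if it is the occupation measure of two independently running absorbing Markov chains. With at most $L$ positions for each update, the least fraction of weight that such a coupling spends on the boundary is exactly $\binom{2L}{L}4^{-L}\sim1/\sqrt{\pi L}$. Up to scaling and relabeling, the only minimizer is an explicit matrix of binomial coefficients. Any coupling of this size with a smaller loss already fails for a scalar monotone system.
\end{abstract}

\section{Introduction}
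Threshold saturation was established by Kudekar et al.~\cite{Kudekar11} for spatially-coupled (SC) low-density parity-check (LDPC) codes under belief-propagation (BP) decoding. In the language of potential functions, the density-evolution (DE) equations of an SC system escape from local minima of the potential when the boundary is held at the global minimum. The same effect occurs in many unrelated problems. This suggests that it is a property of the coupling rather than of the system being coupled.

General proofs are available for monotone recursions. They cover scalar systems~\cite{Yedla14,Kudekar15}, vector systems~\cite{Yedla12}, LDPC codes over binary-input memoryless symmetric (BMS) channels~\cite{Kumar14}, codes over finite fields~\cite{Lyu26}, and multi-dimensional coupling~\cite{Kasai26}. In these results the coupling is chosen after the system. For example, the sufficient width in \cite[Theorem~1]{Yedla12} is proportional to the dimension of the state, to a bound on derivatives, and to the inverse of the energy gap. It therefore diverges at the threshold. The shape of the coupling and the cost of the boundary have been optimized for particular systems, such as compressed sensing~\cite{Caltagirone14}.

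Takeuchi, Tanaka, and Kasai~\cite{Takeuchi13} proposed another route to universality. They replaced monotonicity by the definiteness of a Hesse matrix, approximated the DE equations by a partial differential equation, and argued from Noether's conservation law that only the uniform solution survives. Their argument does not apply to the DE equations themselves, because a lattice has no continuous translations. This paper asks which finite couplings obey such a law exactly, and how much boundary they need. The answer comes from replacing translations by Markov chains.

We consider recursions generated by two gradients, and assume that a unique fixed-point (FP) minimizes the potential. A coupling is called \emph{universal} if it drives to this FP every such recursion whose two generating functions are convex. The results are as follows.

(i) A coupling is universal if and only if it is the occupation measure of two absorbing Markov chains that run independently from a jointly chosen start (Theorems~\ref{th:sat} and~\ref{th:class}). No limit is taken, and no lower bound on the energy gap is needed.

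(ii) With at most $L$ positions for each update, the minimum boundary loss of a universal coupling is
\begin{equation}\label{sigmaL}
\sigma_{L}=\binom{2L}{L}4^{-L}\sim\frac{1}{\sqrt{\pi L}}.
\end{equation}
Up to scaling and relabeling, only the \emph{binomial coupling}~(\ref{binomial}) attains it. Every coupling of this size with a smaller loss fails for some scalar monotone system (Theorem~\ref{th:loss} and Corollary~\ref{cor:unique}). Thus, covering all dimensions without monotonicity costs no more than covering the scalar case.

(iii) The binomial coupling also saturates the monotone, possibly non-convex, systems whose least state is the minimizing FP. These include the systems of \cite{Yedla12}, and LDPC ensembles over BMS channels, whenever all other FPs have larger potential (Theorem~\ref{th:sat} and Corollary~\ref{cor:bms}).

(iv) For a variant with loss $\sigma=O(L^{-1/2})$, the mean excess potential of every convex system is at most $2e^{-\sigma^{2}t/4}$ times the range of its pair potential after $t$ iterations. In the worst case over systems, no coupling with small loss $\sigma$ improves the time scale $\sigma^{-2}$ (Theorem~\ref{th:speed}).

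The converse statements concern the worst case over a class of systems. A window adapted to one fixed monotone system with a positive energy gap has loss $O(1/L)$, so (\ref{sigmaL}) is the price of choosing the coupling first.

\section{System Model}
\subsection{Notation}
We write $[i:j]=\{i,\ldots,j\}$. The inner product on $\mathbb{R}^{N}$ is $\ba\cdot\bb$, and $\preceq$ is the componentwise order. The Bregman divergence of a differentiable function $G$ is
\begin{equation}
B_{G}(\ba,\bb)=G(\ba)-G(\bb)-\nabla G(\bb)\cdot(\ba-\bb).
\end{equation}
If $G$ is convex on an open convex set, then $B_{G}\geq0$ there, and
\begin{equation}\label{rigid}
B_{G}(\ba,\bb)=0\quad\Longrightarrow\quad\nabla G(\ba)=\nabla G(\bb),
\end{equation}
because $\ba$ then minimizes $B_{G}(\cdot,\bb)$. If instead $\nabla G$ preserves $\preceq$ on a box, integration along the segment shows that $B_{G}(\ba,\bb)\geq0$ for comparable points $\ba$ and $\bb$ of the box.

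\subsection{Uncoupled System}
Let $\cD,\tD\subset\mathbb{R}^{N}$ be compact convex sets. Let $G$ and $F$ be continuously differentiable on open convex neighborhoods of $\cD$ and $\tD$, respectively, with $\nabla G(\cD)\subset\tD$ and $\nabla F(\tD)\subset\cD$. As in \cite{Yedla12,Takeuchi13}, the uncoupled DE equations and their potential are
\begin{gather}
\bu(t+1)=\nabla F(\bv(t)),\qquad\bv(t)=\nabla G(\bu(t)),\label{DE}\\
V(\bu)=\bu\cdot\nabla G(\bu)-G(\bu)-F(\nabla G(\bu)).
\end{gather}

\begin{assumption}\label{as:good}
Exactly one FP $\uG$ of (\ref{DE}) minimizes $V$ over all FPs. We put $\vG=\nabla G(\uG)$.
\end{assumption}

This corresponds to the hypothesis of \cite[Theorem~2]{Takeuchi13}. For a code, it expresses that the channel is better than the potential threshold. Every system below satisfies it. We call $\uG$ the good solution, and call the infimum of $V-V(\uG)$ over the other FPs the energy gap.

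\begin{definition}
A system is \emph{convex} if both $F$ and $G$ are convex. It is \emph{monotone} if $\cD$ and $\tD$ are boxes, $\nabla G$ and $\nabla F$ preserve $\preceq$ on them, and $\uG$ is the least element of $\cD$.
\end{definition}

For $N\geq2$, neither class contains the other. We treat both with the \emph{pair potential}
\begin{align}
U(\bu,\bv)={}&\bu\cdot\nabla G(\bu)-G(\bu)+\bv\cdot\nabla F(\bv)-F(\bv)\nonumber\\
&-\nabla G(\bu)\cdot\nabla F(\bv)-V(\uG)\label{U}\\
={}&V(\bu)-V(\uG)+B_{F}(\nabla G(\bu),\bv).\label{UV}
\end{align}
Note that $U(\uG,\vG)=0$.

\begin{lemma}\label{lem:basic}
(a) Let $\{\pi_{j}\}$ be a probability vector, and let $\hat{\bu}=\sum_{j}\pi_{j}\nabla F(\bv_{j})$. For all $\bz\in\cD$,
\begin{equation}\label{response}
\sum_{j}\pi_{j}\{U(\bz,\bv_{j})-U(\hat{\bu},\bv_{j})\}=B_{G}(\hat{\bu},\bz).
\end{equation}
The same holds with the roles of $(\bu,G)$ and $(\bv,F)$ exchanged.

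(b) For $\bu'=\nabla F(\nabla G(\bu))$,
\begin{equation}\label{descent}
V(\bu)-V(\bu')=B_{G}(\bu',\bu)+B_{F}(\nabla G(\bu'),\nabla G(\bu)).
\end{equation}

(c) A convex system satisfies $U(\bu,\bv)\geq V(\bu)-V(\uG)\geq0$ on $\cD\times\tD$.
\end{lemma}
\begin{IEEEproof}
By (\ref{U}), the part of $\sum_{j}\pi_{j}U(\bz,\bv_{j})$ that depends on $\bz$ is $(\bz-\hat{\bu})\cdot\nabla G(\bz)-G(\bz)=B_{G}(\hat{\bu},\bz)-G(\hat{\bu})$. This and the symmetry of (\ref{U}) prove (a). For (b), apply (a) to the single point $\bv=\nabla G(\bu)$ with $\bz=\bu$, and use (\ref{UV}).

For (c), let $\bu$ minimize $V$ over $\cD$. Both divergences in (\ref{descent}) must vanish, so $\nabla G(\bu')=\nabla G(\bu)$ by (\ref{rigid}). Hence $\bu'$ is an FP that minimizes $V$ over $\cD$, and $V\geq V(\uG)$. The first inequality follows from (\ref{UV}).
\end{IEEEproof}

\subsection{General Spatially-Coupled System}
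Place copies of $\bu$ at positions $i\in[1:L]$ and copies of $\bv$ at positions $j\in[1:L']$. On either side, the index $0$ stands for the boundary.

\begin{definition}[Coupling]
A coupling is a non-negative matrix $w=\{w_{ij}:i\in[0:L],\,j\in[0:L']\}$ with $w_{00}=0$ and with positive \emph{sizes}
\begin{equation}
m_{i}=\sum_{j=0}^{L'}w_{ij}\ \ (i\geq1),\qquad n_{j}=\sum_{i=0}^{L}w_{ij}\ \ (j\geq1).
\end{equation}
Its total size is $M=\sum_{i}m_{i}+\sum_{j}n_{j}$, and its \emph{boundary loss} is
\begin{equation}
\sigma=\frac{1}{M}\Bigl(\sum_{i}w_{i0}+\sum_{j}w_{0j}\Bigr).
\end{equation}
\end{definition}

The coupled DE equations are
\begin{align}
\bu_{i}(t+1)&=\frac{1}{m_{i}}\sum_{j=0}^{L'}w_{ij}\nabla F(\bv_{j}(t)),\label{DE1}\\
\bv_{j}(t)&=\frac{1}{n_{j}}\sum_{i=0}^{L}w_{ij}\nabla G(\bu_{i}(t)),\label{DE2}
\end{align}
for $i,j\geq1$, with $\bu_{0}=\uG$ and $\bv_{0}=\vG$ at all times.

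The $K$-dimensional coupling of \cite{Takeuchi13} is the case in which $w_{ij}$ indicates whether two lattice sites are within a window of each other, and all fixed sites are collected into the index $0$. For a $(d_{\mathrm{v}},d_{\mathrm{c}})$-regular LDPC ensemble, $w_{ij}$ is proportional to the number of edges between check position $i$ and variable position $j$. An edge to the boundary ends in a known bit or in a check of degree one. When $\sum_{i}m_{i}=\sum_{j}n_{j}$, these edges reduce the design rate by $d_{\mathrm{v}}\sigma$.

\begin{definition}
A coupling \emph{saturates} a system if $\bu_{i}(t)\to\uG$ for all $i$, from every initial state in $\cD^{L}$. It is \emph{universal} if it saturates every convex system of every dimension $N$.
\end{definition}

For arbitrary profiles $\bu=\{\bu_{i}\}$ and $\bv=\{\bv_{j}\}$ with the above boundary values, define the energy
\begin{equation}
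H(\bu,\bv)=\sum_{i,j}w_{ij}U(\bu_{i},\bv_{j}).
\end{equation}
Let $\hat{\bu}_{i}$ and $\hat{\bv}_{j}$ be the right-hand sides of (\ref{DE1}) and (\ref{DE2}), evaluated at $\bv$ and $\bu$, respectively. Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{dissipation}
\begin{split}
H(\bu,\bv)-H(\hat{\bu},\bv)&=\sum_{i}m_{i}B_{G}(\hat{\bu}_{i},\bu_{i}),\\
H(\bu,\bv)-H(\bu,\hat{\bv})&=\sum_{j}n_{j}B_{F}(\hat{\bv}_{j},\bv_{j}).
\end{split}
\end{equation}
For a convex system, DE is thus an alternating minimization of $H$, as in the concave-convex procedure~\cite{Yuille03}.

\section{Race Couplings}
Let $X_{\tau}$ and $Y_{\tau}$ be independent continuous-time Markov chains on $[0:L]$ and $[0:L']$. Their jump rates are $Q_{ik}\geq0$ for $k\neq i$ and $R_{jl}\geq0$ for $l\neq j$, and there are no jumps out of $0$. A chain is \emph{absorbing} if $0$ can be reached from every state. The generator of the pair acts on arrays $\phi$ by
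\begin{equation}
(\cL\phi)_{ij}=\sum_{k\neq i}Q_{ik}(\phi_{kj}-\phi_{ij})+\sum_{l\neq j}R_{jl}(\phi_{il}-\phi_{ij}).
\end{equation}

\begin{definition}[Race coupling]
A coupling is a race coupling if there are two absorbing chains and initial weights $\mu_{kl}\geq0$, $(k,l)\neq(0,0)$, such that
\begin{equation}\label{race}
w_{ij}=\sum_{k,l}\mu_{kl}\int_{0}^{\infty}\PP_{k}(X_{\tau}=i)\,\PP_{l}(Y_{\tau}=j)\,d\tau
\end{equation}
for all $(i,j)\neq(0,0)$. The subscripts on $\PP$ denote initial states.
\end{definition}

For absorbing chains, all pairs other than $(0,0)$ are transient. The restriction of $-\cL$ to these pairs is invertible, and the integral in (\ref{race}) is its inverse. Hence (\ref{race}) is equivalent to the balance equation
\begin{equation}\label{balance}
\sum_{i,j}\mu_{ij}\phi_{ij}+\sum_{i,j}w_{ij}(\cL\phi)_{ij}=0\quad\text{whenever }\phi_{00}=0.
\end{equation}
Let $T_{k}$ and $T'_{l}$ be the absorption times from $k$ and $l$. Boundary weight accumulates while exactly one chain has been absorbed, so
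\begin{equation}\label{raceloss}
M=\sum_{k,l}\mu_{kl}\E[T_{k}+T'_{l}],\quad\sigma M=\sum_{k,l}\mu_{kl}\E|T_{k}-T'_{l}|.
\end{equation}

Any positive sizes $\{m_{i}\}$ and $\{n_{j}\}$ are realized by a race coupling. Start from $(L,L')$ with unit weight, and allow only the jumps $Q_{i,i-1}=1/m_{i}$ and $R_{j,j-1}=1/n_{j}$. We call the result the \emph{serial coupling} with these sizes. For $L=L'$ and unit sizes, it is the \emph{binomial coupling}
\begin{equation}\label{binomial}
w_{ij}=\binom{2L-i-j}{L-i}2^{-(2L-i-j+1)},\quad i,j\in[1:L],
\end{equation}
where $w_{i0}$ and $w_{0j}$ complete the row and column sums to one. For example, $L=3$ gives
\[
w=\frac{1}{16}\begin{pmatrix}0&8&5&2\\8&3&3&2\\5&3&4&4\\2&2&4&8\end{pmatrix},\qquad\sigma=\frac{5}{16}.
\]

\begin{lemma}[Conservation law]\label{lem:law}
For a race coupling, any system, and any profiles,
\begin{align}
&\sum_{i,j}\mu_{ij}U(\bu_{i},\bv_{j})\nonumber\\
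&\ =\sum_{i\geq1}\sum_{k\neq i}m_{i}Q_{ik}\{B_{G}(\hat{\bu}_{i},\bu_{i})-B_{G}(\hat{\bu}_{i},\bu_{k})\}\nonumber\\
&\quad+\sum_{j\geq1}\sum_{l\neq j}n_{j}R_{jl}\{B_{F}(\hat{\bv}_{j},\bv_{j})-B_{F}(\hat{\bv}_{j},\bv_{l})\}.\label{law0}
\end{align}
In particular, every FP of (\ref{DE1}) and (\ref{DE2}) satisfies
\begin{align}
\sum_{i,j}\mu_{ij}U(\bu_{i},\bv_{j})&+\sum_{i\geq1}\sum_{k\neq i}m_{i}Q_{ik}B_{G}(\bu_{i},\bu_{k})\nonumber\\
&+\sum_{j\geq1}\sum_{l\neq j}n_{j}R_{jl}B_{F}(\bv_{j},\bv_{l})=0.\label{law}
\end{align}
\end{lemma}

Identity (\ref{law}) takes the place of the continuum conservation law in \cite{Takeuchi13}. It is also related to the shift argument of \cite{Yedla14,Yedla12}, which leaves a remainder that must be made smaller than the energy gap. Exact identities for monotone profiles on the real line appear in \cite{Kudekar15} and \cite[Lemma~3.1]{Kasai26}. Here the system is finite, and every term has the same sign when the system is convex.

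\begin{IEEEproof}
Substitute $\phi_{ij}=U(\bu_{i},\bv_{j})$ into (\ref{balance}). By (\ref{response}),
\[
\sum_{j}w_{ij}(\phi_{kj}-\phi_{ij})=m_{i}\{B_{G}(\hat{\bu}_{i},\bu_{k})-B_{G}(\hat{\bu}_{i},\bu_{i})\},
\]
and the columns are treated in the same way. This proves (\ref{law0}). At an FP we have $\hat{\bu}=\bu$ and $\hat{\bv}=\bv$, which gives (\ref{law}).
\end{IEEEproof}

\section{Potential Theory}
\begin{theorem}\label{th:sat}
(a) Every race coupling is universal.
(b) Every serial coupling also saturates every monotone system.
\end{theorem}

Theorem~\ref{th:sat} holds for every finite $L$ and $L'$. A single matrix works however close the system is to its potential threshold.

\begin{IEEEproof}
(a) Consider an FP of the coupled system. All terms of (\ref{law}) are non-negative by Lemma~\ref{lem:basic}(c), so all of them vanish. By (\ref{rigid}), $\nabla G(\bu_{i})=\nabla G(\bu_{k})$ whenever $Q_{ik}>0$. Every state leads to $0$, and therefore $\nabla G(\bu_{i})=\vG$ for all $i$. Equations (\ref{DE2}) and (\ref{DE1}) then give $\bv_{j}=\vG$ and $\bu_{i}=\uG$. Thus the uniform solution is the only FP.

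Let $\Theta:\cD^{L}\to\cD^{L}$ be one iteration, and let $\Omega$ be the set of limit points of a trajectory. Continuity and compactness imply that $\Omega$ is non-empty and $\Theta(\Omega)=\Omega$. By (\ref{dissipation}), the continuous function $\bu\mapsto H(\bu,\hat{\bv})$ does not increase along the trajectory, so it is constant on $\Omega$. For $\bu\in\Omega$, (\ref{dissipation}) and (\ref{rigid}) now yield $\nabla G((\Theta\bu)_{i})=\nabla G(\bu_{i})$ for all $i$. Hence $\Theta\bu$ is an FP. It follows that $\Omega=\Theta(\Omega)$ consists of the uniform solution alone.

(b) Start with every $\bu_{i}$, $i\geq1$, at the greatest element of $\cD$. This trajectory dominates all others and decreases to an FP. It suffices to show that this FP is uniform.

Let $\tau_{i}$ be the time at which $X$ leaves $i$. Its density is $\PP(X_{\tau}=i)/m_{i}$. Hence $w_{ij}/m_{i}=\PP(Y_{\tau_{i}}=j)$, and (\ref{DE1}) becomes
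\[
\bu_{i}(t+1)=\E\bigl[\nabla F(\bv_{Y_{\tau_{i}}}(t))\bigr].
\]
Since $\tau_{i+1}\leq\tau_{i}$ and $Y$ only moves down, we have $Y_{\tau_{i+1}}\geq Y_{\tau_{i}}\geq0$. Thus (\ref{DE1}) maps a profile that is non-decreasing in the position, boundary included, to another such profile. The same is true of (\ref{DE2}). The limit therefore satisfies $\bu_{0}\preceq\cdots\preceq\bu_{L}$ and $\bv_{0}\preceq\cdots\preceq\bv_{L'}$.

Every divergence with a non-zero coefficient in (\ref{law}) now has comparable arguments, so $U(\bu_{L},\bv_{L'})\leq0$. Equation (\ref{DE2}) gives $\bv_{L'}\preceq\nabla G(\bu_{L})$, and (\ref{UV}) implies $V(\bu_{L})\leq V(\uG)$. Moreover,
\[
\bu_{L}\preceq\nabla F(\bv_{L'})\preceq\nabla F(\nabla G(\bu_{L})).
\]
The uncoupled recursion started from $\bu_{L}$ therefore increases to an FP $\bu^{*}\succeq\bu_{L}$. By (\ref{descent}), $V$ does not increase along this sequence. Hence $V(\bu^{*})\leq V(\uG)$, and Assumption~\ref{as:good} forces $\bu^{*}=\uG$. We conclude that $\uG\preceq\bu_{i}\preceq\bu_{L}\preceq\uG$.
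\end{IEEEproof}

Part (b) extends to recursions on distributions. Let $\circledast$ and $\boxtimes$ be the variable-node and check-node operations on symmetric distributions of log-likelihood ratios, and let $\mathsf{H}$ be the entropy functional~\cite{Kumar14}. Consider an LDPC ensemble with finitely supported edge-degree distributions $\{\lambda_{d}\}$ and $\{\rho_{d}\}$, $d\geq2$, on a BMS channel $\mathsf{c}$. Interpret $\bu\cdot\bv$ as $\mathsf{H}(\bu\circledast\bv)$, and put
\begin{align*}
G(\bu)&=\mathsf{H}(\bu)-\textstyle\sum_{d}(\rho_{d}/d)\,\mathsf{H}(\bu^{\boxtimes d}),\\
F(\bv)&=\textstyle\sum_{d}(\lambda_{d}/d)\,\mathsf{H}(\mathsf{c}\circledast\bv^{\circledast d}),\\
\nabla G(\bu)&=\textstyle\sum_{d}\rho_{d}\,\bu^{\boxtimes(d-1)},\\
\nabla F(\bv)&=\mathsf{c}\circledast\textstyle\sum_{d}\lambda_{d}\,\bv^{\circledast(d-1)}.
\end{align*}
Then (\ref{DE}) is DE for BP decoding, and $V=0$ at perfect decoding.

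\begin{corollary}\label{cor:bms}
Suppose that $V>0$ at every other FP of the uncoupled ensemble. For every serial coupling with a perfectly known boundary, DE converges to perfect decoding.
\end{corollary}
\begin{IEEEproof}
Let $\preceq$ be the degradation order, whose least and greatest elements are the perfect and the useless channel. Lemma~\ref{lem:basic}(a),(b), Lemma~\ref{lem:law}, and Theorem~\ref{th:sat}(b) use only the following facts. The pairing is symmetric and bilinear, and it represents the directional derivatives of $G$ and $F$ by $\nabla G$ and $\nabla F$ \cite[Propositions~5, 14]{Kumar14}. Convex combinations and both updates preserve the order \cite[Section~II-B]{Kumar14}. We have $(\ba'-\ba)\cdot(\bb'-\bb)\geq0$ for $\ba\preceq\ba'$ and $\bb\preceq\bb'$ \cite[Proposition~8]{Kumar14}. Finally, monotone sequences converge, the order is closed, and $\mathsf{H}$, $\circledast$, $\boxtimes$ are continuous \cite[Proposition~11]{Kumar14}. The proofs therefore apply unchanged.
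\end{IEEEproof}

\section{Minimum Boundary Loss}
We next show that serial couplings are optimal among all couplings, whatever their geometry. Let $\{\xi_{i}\}$ and $\{\eta_{j}\}$ be independent exponential random variables of mean one. For given sizes, define
\begin{equation}
S=\sum_{i}m_{i}\xi_{i},\quad S'=\sum_{j}n_{j}\eta_{j},\quad\sigma_{*}=\frac{\E|S-S'|}{\E[S+S']}.
\end{equation}
By (\ref{raceloss}), $\sigma_{*}$ is the loss of the serial coupling with these sizes.

\begin{theorem}\label{th:loss}
Let $w$ be any coupling.

(a) Suppose that $\sigma<\sigma_{*}$, and let $0<\delta<(\sigma_{*}-\sigma)/(1-\sigma_{*})$. There is a system with $N=1$ that $w$ does not saturate. This system is smooth, convex, and monotone, and its energy gap is at least $\delta$.

(b) We have $\sigma_{*}\geq\sigma_{\max\{L,L'\}}$, with equality if and only if $L=L'$ and all $2L$ sizes are equal.
\end{theorem}

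Theorems~\ref{th:sat} and~\ref{th:loss} give the exact minimum loss for any prescribed sizes. The minimum is the same whether one asks for saturation of all scalar monotone systems, of all monotone systems, or of all convex systems. Optimizing the sizes gives (\ref{sigmaL}).

The hard system in (a) is a smoothed threshold rule, of the kind studied in contagion on networks~\cite{Morris00}. The use of exponential sums to remove the dependence on an order of elimination is borrowed from the gladiator game of \cite{Kaminsky84}.

\begin{IEEEproof}
(a) For $A\subset[1:L]$ and $B\subset[1:L']$, let $S_{A}$ and $S'_{B}$ be the corresponding partial sums, and put
\[
w(A,B)=\sum_{i\in A}\sum_{j\in B}w_{ij},\quad\psi(A,B)=\E\min\{S_{A},S'_{B}\}.
\]
For a Lipschitz function $h$, integration by parts gives $\E h(s+m\xi_{i})-h(s)=m\E h'(s+m\xi_{i})$. We apply this to $h=\min\{\cdot,S'_{B}\}$, conditionally on the other variables. For $i\in A$, and likewise for $j\in B$, we obtain
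\begin{equation}\label{increments}
\begin{split}
\psi(A,B)-\psi(A\setminus\{i\},B)&=m_{i}\PP(S_{A}<S'_{B}),\\
\psi(A,B)-\psi(A,B\setminus\{j\})&=n_{j}\PP(S_{A}>S'_{B}).
\end{split}
\end{equation}

Choose non-empty $A$ and $B$ that maximize $w(A,B)/\psi(A,B)$, and call the maximum $r$. For the full sets, the numerator is $M(1-\sigma)/2$ and the denominator is $M(1-\sigma_{*})/2$. Hence $r>1+\delta$. Define
\[
\alpha=r\PP(S_{A}<S'_{B}),\qquad\beta=r\PP(S_{A}>S'_{B}).
\]
These are positive, and $\alpha+\beta=r$. The inequality $w\leq r\psi$ holds for all pairs of sets, empty ones included, with equality at $(A,B)$. Thus (\ref{increments}) yields
\begin{equation}\label{core}
w(\{i\},B)\geq\alpha m_{i},\qquad w(A,\{j\})\geq\beta n_{j}
\end{equation}
for all $i\in A$ and $j\in B$. In particular, $\alpha,\beta\leq1$.

Fix $0<\epsilon<\min\{\alpha,\beta,(r-1-\delta)/2\}$. Let $g$ be smooth and non-decreasing, equal to $0$ on $(-\infty,\alpha-\epsilon]$ and to $1$ on $[\alpha,\infty)$. Define $f$ in the same way from $\beta$. Let $G$ and $F$ be their primitives vanishing at $0$, and take $\cD=\tD=[0,1]$.

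The point $0$ is an FP with $V(0)=0$. At any other FP $u$, the value $p=g(u)$ exceeds $\beta-\epsilon$. We then have $G(u)\leq p(u-\alpha+\epsilon)$ and $F(p)\leq p-\beta+\epsilon$, so
\[
V(u)\geq(\alpha-\epsilon-1)p+\beta-\epsilon\geq r-1-2\epsilon>\delta.
\]
Hence the system is convex and monotone, with good solution $0$ and energy gap at least $\delta$.

If $u_{i}(t)\geq\alpha$ on $A$, then (\ref{core}) gives $v_{j}(t)\geq\beta$ on $B$, and in turn $u_{i}(t+1)\geq\alpha$ on $A$. The trajectory from the all-one state therefore does not converge to $0$.

(b) By symmetry, assume $L'\leq L$, and pad $\{n_{j}\}$ with zeros to length $L$. Let $\Gamma=\sum_{i=1}^{L}\xi_{i}$ and $\Gamma'=\sum_{j=1}^{L}\eta_{j}$. The quantity $\E|S-S'|$ is unchanged if either list of sizes is permuted, or if the two lists are exchanged. The average of the linear form $S-S'$ over these operations is $M(\Gamma-\Gamma')/(2L)$. The triangle inequality gives
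\begin{equation}\label{symmetrize}
\E|S-S'|\geq\frac{M}{2L}\E|\Gamma-\Gamma'|
\end{equation}
for all non-negative sizes with $M>0$.

Equality requires $(S-S')(\Gamma-\Gamma')\geq0$ almost surely, and hence everywhere on the positive orthant. Then $S-S'$ vanishes on a relatively open part of the hyperplane $\Gamma=\Gamma'$. The two linear forms are therefore proportional, and all $2L$ sizes are equal. The converse is clear.

It remains to evaluate (\ref{symmetrize}). Let $\Gamma^{+}$ be a sum of $L+1$ unit exponentials, independent of $\Gamma'$. Comparing the gamma densities shows that $\E[\Gamma1\{\Gamma<\Gamma'\}]=L\PP(\Gamma^{+}<\Gamma')$. The last event says that, of the first $2L$ points of two merged unit Poisson processes, at least $L+1$ belong to the first process. Its probability is $(1-\sigma_{L})/2$. Thus $\E\min\{\Gamma,\Gamma'\}=L(1-\sigma_{L})$, and $\E|\Gamma-\Gamma'|=2L\sigma_{L}$.
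\end{IEEEproof}

\section{Classification of Universal Couplings}
\begin{theorem}\label{th:class}
For any coupling $w$, the following are equivalent.

(a) $w$ is universal.

(b) For every smooth convex system with $N\leq L+1$, the uniform solution is the only FP of (\ref{DE1}) and (\ref{DE2}).

(c) $w$ is a race coupling.
\end{theorem}

Thus every universal coupling obeys a conservation law of the form (\ref{law}). In a race coupling all weights $w_{i0}$ and $w_{0j}$ with $i,j\geq1$ are positive, since one chain may wait in its state until the other is absorbed. Consequently, a finite window coupling of any dimension $K$ fails for some convex system as soon as one of its windows misses the boundary. That system depends on the coupling, so this statement does not concern limits taken for a fixed system.

The proof obtains the two chains as dual variables of linear inequalities. Reading such multipliers as Markov transitions is a device known from correlated equilibria~\cite{Myerson97}.

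\begin{IEEEproof}
Theorem~\ref{th:sat} shows that (c) implies (a), and (a) clearly implies (b). We assume (b) and prove (c).

\emph{Step 1: Reductions.} Join positions $i\geq1$ and $j\geq1$ when $w_{ij}>0$. Each connected component, with its boundary weights, inherits (b). Conversely, race representations of the components combine into one for $w$, by taking the union of the chains and adding the initial weights. A component with a single position is represented by one jump to $0$. We may thus assume that the graph is connected and $L,L'\geq1$.

Suppose that two rows $i,i'\geq1$ are proportional, and merge them by addition. An FP of the merged coupling gives an FP of $w$ by duplication, so (b) is inherited. A race representation of the merged coupling also gives one for $w$: on each visit to the merged state, the chain chooses $i$ or $i'$ with probabilities proportional to $m_{i}$ and $m_{i'}$. Columns are treated in the same way. Repeating this, we may assume that no two rows and no two columns with positive indices are proportional.

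\emph{Step 2: An infeasible set of inequalities.} We claim that no array $\phi$ with $\phi_{00}=0$ satisfies
\begin{align}
\phi_{ij}&>0,&&(i,j)\neq(0,0),\label{ineq1}\\
\textstyle\sum_{j}w_{ij}(\phi_{kj}-\phi_{ij})&>0,&&i\geq1,\ k\neq i,\label{ineq2}\\
\textstyle\sum_{i}w_{ij}(\phi_{il}-\phi_{ij})&>0,&&j\geq1,\ l\neq j.\label{ineq3}
\end{align}
Suppose that $\phi$ does. Let $\be_{0},\ldots,\be_{L}$ be the standard basis of $\mathbb{R}^{L+1}$, put $\bc_{j}=-\sum_{i}\phi_{ij}\be_{i}$, and define
\[
G_{0}(\bu)=\max_{i}\be_{i}\cdot\bu,\qquad F_{0}(\bv)=\max_{j}\bc_{j}\cdot\bv.
\]
Let $G$ and $F$ be their convolutions with a smooth even probability density supported in the ball of radius $\epsilon$. These functions are smooth and convex. Their gradients lie in $\tD=\mathrm{conv}\{\be_{i}\}$ and $\cD=\mathrm{conv}\{\bc_{j}\}$, respectively.

Set $\bu_{0}=\bc_{0}$ and $\bv_{0}=\be_{0}$, and for $i,j\geq1$ set
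\[
\bu_{i}=\frac{1}{m_{i}}\sum_{j}w_{ij}\bc_{j},\qquad\bv_{j}=\frac{1}{n_{j}}\sum_{i}w_{ij}\be_{i}.
\]
By (\ref{ineq1})--(\ref{ineq3}), the maximum in $G_{0}(\bu_{i})$ is attained only at $i$, and the maximum in $F_{0}(\bv_{j})$ only at $j$, for all $i,j\geq0$. For small $\epsilon$, it follows that $G=G_{0}$ and $\nabla G=\be_{i}$ near $\bu_{i}$, and that $F=F_{0}$ and $\nabla F=\bc_{j}$ near $\bv_{j}$. These neighborhoods can be taken independent of $\epsilon$. Hence $(\bc_{0},\be_{0})$ is an uncoupled FP with $V(\bc_{0})=0$. Moreover, $\{\bu_{i},\bv_{j}\}$ is a coupled FP with this boundary. It is non-uniform because the $\be_{i}$ are distinct.

We check that $\bc_{0}$ is the good solution. The identity $G_{0}(\bz)=\bz\cdot\nabla G_{0}(\bz)$ holds almost everywhere. Averaging it gives $G(\bu)=\bu\cdot\nabla G(\bu)+O(\epsilon)$ uniformly in $\bu$, and similarly for $F$. At an uncoupled FP, write $\bv=\sum_{i}a_{i}\be_{i}$ and $\bu=\sum_{j}b_{j}\bc_{j}$ with probability vectors $a$ and $b$. Then
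\[
V(\bu)=-\bu\cdot\bv+O(\epsilon)=\sum_{i,j}a_{i}b_{j}\phi_{ij}+O(\epsilon).
\]
If $V(\bu)\leq0$, then (\ref{ineq1}) gives $1-a_{0}b_{0}=O(\epsilon)$. For small $\epsilon$, the FP thus lies in the above neighborhoods of $\bc_{0}$ and $\be_{0}$, where the gradients are constant. It must equal $(\bc_{0},\be_{0})$. Assumption~\ref{as:good} therefore holds with $\uG=\bc_{0}$, which contradicts (b).

\emph{Step 3: Duality.} Gordan's theorem states that a finite set of strict homogeneous linear inequalities is infeasible if and only if a non-trivial non-negative combination of their left-hand sides vanishes identically. Denote the multipliers of (\ref{ineq1}), (\ref{ineq2}), and (\ref{ineq3}) by $\mu_{ij}$, $Q_{ik}$, and $R_{jl}$. They are not all zero, and they satisfy (\ref{balance}). It remains to show that the two chains are absorbing.

\emph{Step 4: Absorption.} Let $I\subset[1:L]$ and $J\subset[1:L']$ be the sets of states from which $0$ cannot be reached. Let $I'$ and $J'$ be their complements in $[1:L]$ and $[1:L']$. No jump leaves $I$ or $J$.

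For $\phi_{ij}=1\{i\in I\}$, all terms in (\ref{balance}) are non-negative. Since the sizes are positive, no jump enters $I$, and $\mu_{ij}=0$ for $i\in I$. The same holds for $J$.

Let $h_{j}$ be the mean absorption time from $j\in J'$, which is now finite, and put $h_{j}=0$ otherwise. For $\phi_{ij}=1\{i\in I\}h_{j}$, we have $(\cL\phi)_{ij}=-1\{i\in I,\,j\in J'\}$. Thus (\ref{balance}) gives $w(I,J')=0$, and similarly $w(I',J)=0$. By connectivity, either $I=J=\emptyset$, which is the desired conclusion, or $I'=J'=\emptyset$.

In the second case $\mu=0$, no jump enters $0$, and $w$ is an invariant measure of the pair of chains. The positive vectors $\{m_{i}\}$ and $\{n_{j}\}$ are then invariant for the individual chains, so all states are recurrent. Let $C\subset[1:L]$ be a communicating class of $X$, and let $C'$ be any class of $Y$, possibly $\{0\}$. The pair is irreducible on $C\times C'$. Hence $w$ is there a multiple of the product of the two stationary laws. All rows indexed by $C$ are therefore proportional, and Step~1 forces $|C|=1$. Thus $Q=0$, and likewise $R=0$. This contradicts Step~3.
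\end{IEEEproof}

\begin{corollary}\label{cor:unique}
Among universal couplings with at most $L$ positions on each side, the minimum boundary loss is $\sigma_{L}$. Up to a positive factor and a relabeling of positions, the binomial coupling is the only minimizer.
\end{corollary}

We use a theorem of O'Cinneide~\cite{OCinneide91}, which extends a result of Aldous and Shepp~\cite{Aldous87}. Let $T$ be the absorption time of a chain with $L$ transient states, and let $\Gamma$ be a sum of $L$ independent unit exponentials. Then $\E h(T)\geq\E h(\E[T]\Gamma/L)$ for every convex function $h$.

\begin{IEEEproof}
The value of the minimum follows from Theorems~\ref{th:sat} and~\ref{th:loss}. Let $w$ be a minimizer. It has $L$ positions on each side by Theorem~\ref{th:loss}, and it is a race coupling by Theorem~\ref{th:class}. Put $a=\E T_{k}$ and $b=\E T'_{l}$. Two applications of the quoted theorem, followed by (\ref{symmetrize}), give
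\begin{align*}
\E|T_{k}-T'_{l}|&\geq\E|a\Gamma/L-T'_{l}|\\
&\geq\E|a\Gamma-b\Gamma'|/L\geq\sigma_{L}(a+b).
\end{align*}
By (\ref{raceloss}), equality holds throughout whenever $\mu_{kl}>0$. Fix such a pair $(k,l)$. The equality case of (\ref{symmetrize}) gives $a=b>0$.

The function $h(s)=\E|a\Gamma/L-s|$ has $h''>0$ on $(0,\infty)$. Equality in the middle step reads
\[
\int_{0}^{\infty}h''(s)\{\E(T'_{l}-s)_{+}-\E(b\Gamma'/L-s)_{+}\}\,ds=0.
\]
The expression in braces is continuous and non-negative, so it vanishes. Thus $T'_{l}$ has the law of $\Gamma/\theta$, where $\theta=L/a$. By symmetry, so does $T_{k}$.

In particular, $\PP(T_{k}\leq\tau)\sim(\theta\tau)^{L}/L!$ as $\tau\to0$. A shortest path from $k$ to $0$ therefore has $L$ jumps. It visits every state and is unique, and the product of its rates is $\theta^{L}$.

Let $Q^{\circ}$ be the generator of $X$ restricted to $[1:L]$. The denominator of the Laplace transform $\theta^{L}/(s+\theta)^{L}$ of $T_{k}$ divides the characteristic polynomial of $Q^{\circ}$. That polynomial is therefore $(s+\theta)^{L}$. Taking the trace shows that the sum of all jump rates is $L\theta$. By the inequality of arithmetic and geometric means, all rates on the path equal $\theta$, and there are no other jumps.

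The same holds for $Y$. Only the top states of the two paths have the required absorption law, so $\mu$ is concentrated on one pair. Hence $w$ is a multiple of the binomial coupling after relabeling.
\end{IEEEproof}

\section{Number of Iterations}
Identity (\ref{law0}) also controls the speed of convergence. Define the mean excess potential
\begin{equation}
\mathcal{E}(t)=\frac{\sum_{i}m_{i}\{V(\bu_{i}(t))-V(\uG)\}}{\sum_{i}m_{i}},
\end{equation}
and let $U_{\max}$ be the maximum of $U$ on $\cD\times\tD$. Let $X$ and $Y$ be the chains of the binomial coupling. With $\kappa=1/(4L)$, the \emph{tilted binomial coupling} is
\begin{equation}\label{tilted}
w_{ij}=\int_{0}^{\infty}e^{\kappa\tau}\PP(X_{\tau}=i,\,Y_{\tau}=j)\,d\tau,\quad(i,j)\neq(0,0).
\end{equation}

\begin{theorem}\label{th:speed}
(a) The coupling (\ref{tilted}) is universal and has loss $\sigma\leq5/(4\sqrt{L})$. For every convex system and every initial state,
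\begin{equation}\label{rate}
\mathcal{E}(t)\leq2U_{\max}e^{-t/(2L)}\leq2U_{\max}e^{-\sigma^{2}t/4}.
\end{equation}

(b) For every coupling with $0<\sigma\leq1/8$, there are a scalar convex monotone system and an initial state such that $\mathcal{E}(t)\geq\mathcal{E}(0)/4>0$ for all $t\leq(200\sigma)^{-2}$.
\end{theorem}

The exponent in (\ref{rate}) does not involve the dimension, the energy gap, or any bound on derivatives. The system in (b) depends only on $\sigma$ and has $\mathcal{E}(0)=2\sigma$.

\begin{IEEEproof}
(a) Let $\phi_{00}=0$. Integrating the derivative of $e^{\kappa\tau}\E\phi_{X_{\tau}Y_{\tau}}$ over $[0,\infty)$ shows that (\ref{balance}) holds with $\mu_{ij}=1\{i=j=L\}+\kappa w_{ij}$. Thus (\ref{tilted}) is a race coupling.

Put $c=\E e^{\kappa\Gamma}=(1-\kappa)^{-L}\geq e^{1/4}$. We have $M=2(c-1)/\kappa$ and $\sigma M=\E|e^{\kappa\Gamma}-e^{\kappa\Gamma'}|/\kappa$. Furthermore,
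\[
\frac{\mathrm{Var}(e^{\kappa\Gamma})}{c^{2}}=\Bigl(1+\frac{\kappa^{2}}{1-2\kappa}\Bigr)^{L}-1\leq e^{1/(8L)}-1\leq\frac{1}{7L}.
\]
The Cauchy--Schwarz inequality gives
\[
\sigma\leq\frac{\sqrt{2/(7L)}}{2(1-e^{-1/4})}\leq\frac{5}{4\sqrt{L}}.
\]

Each non-zero state has total jump rate one, and $\mu\geq\kappa w$. Dropping the non-positive terms in (\ref{law0}) and using (\ref{dissipation}), we find
\[
\kappa H(\bu,\bv)\leq2H(\bu,\bv)-H(\hat{\bu},\bv)-H(\bu,\hat{\bv})
\]
for all profiles. At $(\bu(t),\bv(t))$ we have $\hat{\bv}=\bv$, and at $(\bu(t+1),\bv(t))$ we have $\hat{\bu}=\bu$. Each half-iteration therefore multiplies $H$ by at most $1-\kappa$.

The initial energy is at most $MU_{\max}=2U_{\max}\sum_{i}m_{i}$. By Lemma~\ref{lem:basic}(c), the energy at time $t$ is at least $\mathcal{E}(t)\sum_{i}m_{i}$. This proves the first bound in (\ref{rate}). The second follows from $\sigma^{2}\leq2/L$.

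(b) Normalize $M=1$. Take $\cD=\tD=[0,1]$, and let $F=G$ be the primitive, vanishing at $0$, of
\[
g(u)=\min\{1,\max\{0,2(u-1/4-\sigma)\}\}.
\]
For $p=g(u)$ we have $up-G(u)=(1/4+\sigma)p+p^{2}/4$. With $q=g(v)$ and the FP $0$ as reference, (\ref{U}) becomes
\begin{equation}\label{ramp}
U=\sigma(p+q)+\frac{p(1-p)+q(1-q)}{4}+\frac{(p-q)^{2}}{2}.
\end{equation}
Hence $V(u)=U(u,g(u))\geq\sigma g(u)$. Every non-zero FP has $g(u)>0$, so $0$ is the good solution.

Start from $u_{i}(0)=1$, so that $\mathcal{E}(0)=2\sigma$. By (\ref{dissipation}), the initial energy is at most that of the profile with all $v_{j}=1$, which is
\[
\frac{1-\sigma}{2}\cdot2\sigma+\sigma\Bigl(\sigma+\frac{1}{2}\Bigr)=\frac{3\sigma}{2}.
\]
Put $p_{i}(t)=g(u_{i}(t))$ and $d_{i}(t)=p_{i}(t+1)-p_{i}(t)$. Since $g$ is non-decreasing and $2$-Lipschitz, $B_{G}(u',u)\geq\{g(u')-g(u)\}^{2}/4$. Now (\ref{dissipation}), (\ref{ramp}), and $p(1-p)\leq1/4$ imply
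\[
\sum_{t\geq0}\sum_{i}m_{i}d_{i}(t)^{2}\leq6\sigma,\quad\sum_{i}m_{i}p_{i}(t)^{2}\{1-p_{i}(t)\}^{2}\leq\frac{3\sigma}{2}.
\]

Let $\Phi(p)=3p^{2}-2p^{3}$. By Taylor's theorem, one iteration decreases $\Phi(p_{i})$ by at most $6p_{i}(1-p_{i})|d_{i}|+3d_{i}^{2}$. Summing over positions and iterations, and using the Cauchy--Schwarz inequality, we obtain
\[
\sum_{i}m_{i}\{1-\Phi(p_{i}(t))\}\leq18\sigma(\sqrt{t}+1).
\]
For $1\leq t\leq(200\sigma)^{-2}$, the right-hand side is at most $0.18$. Since $\sum_{i}m_{i}\geq(1-\sigma)/2\geq7/16$, the weighted mean of $\Phi(p_{i}(t))$ is at least $0.58$. Finally, $p\geq8\Phi(p)/9$ on $[0,1]$, so $\mathcal{E}(t)\geq0.58\cdot8\sigma/9\geq\sigma/2$.
\end{IEEEproof}

\end{document}
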